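# Is exact class-specific invariance a symmetry in disguise? A dichotomy (and why one axis of rotation differs from three)

Claude

*Autonomous unpublished manuscript*

## Abstract

In the theory of the ventral stream of Poggio et al. [1], a signature pools the dot products between an image and the stored views of a template. Invariance is exact for transformations that come from a group, and approximate for class-specific ones such as rotation in depth. We ask whether a module can be *exactly* invariant on a class of objects when the transformation does not extend to all images. Throughout, images are unit vectors and pooling runs over all views.

Part I defines exact classes without assuming a group. Part II treats the commutative case. In finite dimension, suppose the views of each object form an orbit of a torus, which may depend on the object. We prove that the class is then a finite union of families, each made of orbits of a single torus of orthogonal maps. This covers all connected one-dimensional view sets. A version for analytic families of closed curves holds in Hilbert space.

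Part III shows that tori are the only such case among orbits of compact connected groups. Every other orbit is the shape of the view sets of an exact class that cannot be split into even countably many families extending to all images. One example consists of translucent objects, with signed densities, rotating freely in three dimensions. The construction also gives compact connected uniformly distributed manifolds that are not homogeneous, in every dimension at least three.

## 1 Summary

The report [1] separates two kinds of transformations. Invariance to a *generic* one can be learned from any template and used on any image. Invariance to a *class-specific* one transfers only between similar objects, and [1, §5.1] regards it as necessarily imperfect.

One can ask whether a well-chosen class makes the error vanish. If it does, the obvious explanation is that some group of orthogonal maps happens to reproduce the transformation on that class. Our question is whether this is the only explanation.

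The answer depends on the shape of the set of views of one object. For orbits of compact connected groups in finite dimension it is a dichotomy.

- **Tori force a group** (Theorem 1). An exact class whose view sets are torus orbits splits into finitely many modules, each governed by one torus. One module suffices if the class is irreducible.
- **No other orbit does** (Theorem 3). Any other orbit is the shape of the view sets in an irreducible exact class that is not a countable union of generic classes.

There are three consequences.

- Connected view sets with one parameter always hide groups. With two parameters they need not.
- Exact invariance to rotation about one axis, in an analytic model with an embedded movie, forces a common orthogonal action (Theorem 2). Exact invariance to all rotations in depth can hold with no linear group at all (Corollary 2).
- With three parameters, even a single object can have an exactly invariant signature and no transitive orthogonal group (Theorem 4).

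## 2 Introduction

The invariance lemma of [1], and its developments in [2, 3], start from a group and deduce invariance and selectivity. For other transformations, [1, 2, 4] give sufficient conditions for approximate invariance: roughly, the template and the object should transform alike. We know of no necessary condition for exact invariance within a class, and of no exact class previously shown to be non-generic.

Two parts of geometry treat the extreme cases of our question.

*One object.* The views of a single object give an exactly invariant signature against themselves precisely when they form a *uniformly distributed measure*: balls centered on the support have a mass that depends only on the radius [5, 6]. Laurain and Petrache [7] proved that connected one-dimensional examples are homogeneous. Known inhomogeneous examples include cones [8, 9] and discrete sets [10]. We know of no earlier compact connected example of dimension three.

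*All images.* Partitions of an entire sphere into equidistant submanifolds have been studied as foliations and submetries. Regular one-dimensional foliations of this kind are orbit foliations [11], while some of higher dimension are not [12]. Their invariant theory is developed in [13, 14, 15].

A class lies between these extremes. It contains many objects but may fill only a thin subset of the sphere, so neither theory applies to it.

### 2.1 Plan of the paper

Part I gives the definitions and two elementary lemmas. Part II proves rigidity. Part III constructs the non-generic classes.

**Remarks**

- **Results used.** The main outside tool is the theorem of Duistermaat and van der Kallen [16], stated in Section 4.1. Corollary 1 also uses [6, 7].
- **Ideas borrowed.** The averaging operator and the Jordan algebra of Part I are adapted from [13, 14, 15]. The power series argument of Theorem 2 extends to pairs of curves an approach used for one curve in [7].
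- **Relatives of the construction.** For round spheres, Part III produces mutually isoclinic subspaces [17]. It uses the fact that $z^2$ and $|z|^2$ have equal modulus, a device familiar from homometric sets [18]. Its obstruction is a Bargmann phase [19].

## 3 Part I: Exact classes

***Summary of Part I.*** *We state exact invariance without mentioning transformations. It implies selectivity, and it makes the average of a polynomial over view sets a polynomial. Generic classes satisfy an extra identity that involves three objects.*

### 3.1 Movies and signatures

Images are unit vectors in $\mathbb R^d$. A *movie* is a Borel probability measure on the unit sphere. It is the distribution of the stored frames of one object, and its support is the object's *view set*. The signature of an image $x$ with respect to a movie $\nu$ consists of the numbers

$$\Sigma_{\nu,\eta}(x)=\int \eta(\langle x,y\rangle)\,d\nu(y),\qquad \eta \text{ continuous}.$$

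**Definition 1.** A *class* is a family of movies. Write $X$ for the union of its view sets.

- The class is *exact* if $\Sigma_{\nu,\eta}$ is constant on $\operatorname{supp}\mu$ for all its movies $\mu,\nu$ and all $\eta$. Equivalently, the law of $\langle x,y\rangle$ for $y\sim\nu$ is the same for all views $x$ of an object.
- It is a *group class* if its movies are the invariant measures on orbits of one compact subgroup of $O(d)$.
- It is *generic* if it is contained in an exact class whose view sets cover the unit sphere of $\mathbb R^d$, or of a larger Euclidean space.
- It is *irreducible* if, whenever a product of two polynomials vanishes on $X$, one of the factors does.

Group classes are generic, by the invariance lemma of [1]. We define "generic" without a group so that our negative results exclude every extension to all images.

A class is irreducible if $X$ is an analytic image of a connected analytic manifold, as in a morphable model. Irreducibility passes to complex polynomials by taking squared moduli.

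### 3.2 Selectivity and averaging

Put
$$m_k(\nu)=\int y^{\otimes k}d\nu(y),\qquad p_{\nu,k}(x)=\langle m_k(\nu),x^{\otimes k}\rangle=\int\langle x,y\rangle^k d\nu(y).$$

**Lemma 1.** *Consider an exact class.*

*(a) Two movies are equal or have disjoint view sets, and the signatures determine the view set of $x\in X$. A view set that is an orbit of a compact subgroup of $O(d)$ carries the invariant measure.*

*(b) Let $\mu_x$ be the movie through $x\in X$, and put $Ef(x)=\int f\,d\mu_x$. If $f$ is a homogeneous polynomial of degree $k$, then $Ef$ agrees on $X$ with a linear combination of the $p_{\nu,k}$.*

*Proof.* (a) The law of $\langle x,y\rangle$ for $y\sim\nu$ has $1$ in its support exactly when $x\in\operatorname{supp}\nu$. So the signatures determine the view set, and view sets that meet coincide.

Now let $\mu,\nu$ be probability measures on a set $L$ with $p_{\mu,k}$ and $p_{\nu,k}$ constant on $L$. By Fubini's theorem both constants equal $\langle m_k(\mu),m_k(\nu)\rangle$. They also equal $|m_k(\mu)|^2$ and $|m_k(\nu)|^2$ respectively, so $m_k(\mu)=m_k(\nu)$. If this holds for all $k$, then $\mu=\nu$. (This uniqueness is due to Christensen [5].) It applies to two movies with the same support, and to a movie and the invariant measure on an orbit.

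(b) Write $f(x)=\langle F,x^{\otimes k}\rangle$. Let $F'$ be the orthogonal projection of $F$ onto the span of the $m_k(\nu)$. The polynomial $\langle F',x^{\otimes k}\rangle$ is a combination of the $p_{\nu,k}$, so it is constant on each view set. Its value on $\operatorname{supp}\mu$ is therefore
$$\langle F',m_k(\mu)\rangle=\langle F,m_k(\mu)\rangle=\int f\,d\mu.\qquad\square$$

### 3.3 A test for generic classes

**Lemma 2.** *In a generic class, let $P,P'$ be the orthogonal projections onto the spans of two view sets. Then $\langle Px,P'x\rangle$ is constant on every view set.*

*Proof.* We may assume that the view sets cover the sphere. Call a polynomial *basic* if it is constant on each of them. By Lemma 1(b), the homogeneous basic polynomials of degree $k$ are spanned by the $p_{\nu,k}$. Since $\Delta p_{\nu,k}=k(k-1)p_{\nu,k-2}$, their Laplacians are basic.

Let $\mathcal J$ be the space of symmetric matrices $A$ for which $f=\langle x,Ax\rangle$ is basic. The identity
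$$\Delta(f^2)=8\langle x,A^2x\rangle+4(\operatorname{tr}A)f$$
shows that $\mathcal J$ is closed under squaring. It is therefore closed under $(A,B)\mapsto AB+BA$ and under polynomials.

The space $\mathcal J$ contains $C_\nu=\int yy^Td\nu$. The projection onto the span of $\operatorname{supp}\nu$ is a polynomial in $C_\nu$. Hence $P$, $P'$ and $PP'+P'P$ lie in $\mathcal J$. $\square$

## 4 Part II: Commutative transformations

***Summary of Part II.*** *If each object has its own torus, exactness ties their frequencies together pair by pair. Irreducibility turns these relations into one orthogonal action. For one parameter, a separate local argument works in infinite dimension.*

### 4.1 Two movies

We use the following result.

**Theorem (Duistermaat and van der Kallen [16]).** *Let $f$ be a complex Laurent polynomial in several variables. If $0$ lies in the convex hull of its exponents, then $f^n$ has a nonzero constant term for some $n\ge1$.*

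**Lemma 3.** *Let $T,T'$ be tori, and let $k(s,t)=\sum c_{\alpha\beta}\,s^\alpha t^\beta$ be a real-valued trigonometric polynomial on $T\times T'$. Suppose that $\int k(s,t)^n dt$ is independent of $s$ for every $n$. Then for each $\beta$ there is at most one $\alpha$ with $c_{\alpha\beta}\neq0$.*

*Proof.* Suppose that $(\alpha,\beta)$ and $(\alpha',\beta)$ are exponents of $k$, with $\gamma=\alpha-\alpha'\ne0$. Since $k$ is real, $(-\alpha',-\beta)$ is an exponent too. The Newton polytope of $k^2$ is twice that of $k$, so it contains $(\gamma,0)$.

By the theorem, some power $(s^{-\gamma}k^2)^n$ has a nonzero constant term. This term is the coefficient of $s^{n\gamma}$ in $\int k^{2n}dt$, which is zero by hypothesis. $\square$

### 4.2 The hidden torus

**Theorem 1.** *Suppose that each view set $L$ of an exact class in $\mathbb R^d$ is an orbit of some torus $T_L\subset O(d)$. Then the class is a finite union of group classes, each given by a torus. If the class is irreducible, one torus suffices.*

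*Proof.* Assume first that the class is irreducible. Let $W$ be the span of $X$, and let $B$ be the complex bilinear extension of the dot product to $W_{\mathbb C}$. By Lemma 1(a), each movie is an image of Haar measure.

*Step 1: coordinates.* For a view set $M=T_My$, expand $ty=\sum_\beta t^\beta y_\beta$ with $y_\beta\in W_{\mathbb C}$. For any view set $L=T_Lx$, exactness lets us apply Lemma 3 to $\langle sx,ty\rangle$. It shows that $s\mapsto B(sx,y_\beta)$ is a multiple of a single character.

The vectors $y_\beta$, taken over all $M$, span $W_{\mathbb C}$. Choosing a basis among them gives linear coordinates $z_1,\dots,z_n$ on $W_{\mathbb C}$. On every view set, each $z_j$ is a multiple of a character, possibly the zero multiple.

*Step 2: one action.* No $z_j$ vanishes identically on $X$. By irreducibility there is $x_0\in X$ at which none vanishes. Let $T$ be the torus of its view set, and define characters $\chi_j$ by $z_j(sx_0)=\chi_j(s)z_j(x_0)$.

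On any view set, a monomial $f=z^a\bar z^b$ is a multiple of a character, so $Ef$ equals either $f$ or $0$ there. Thus
$$Ef\cdot(Ef-f)=0\quad\text{on }X.$$
Both factors are polynomials by Lemma 1(b), so one of them vanishes on all of $X$. Evaluating at $x_0$ shows which: $Ef=f$ on $X$ if $\chi^a\bar\chi^b=1$, and $Ef=0$ on $X$ otherwise.

Let $\rho(s)$ be the linear map that multiplies each coordinate $z_j$ by $\chi_j(s)$. We have just shown that, for every $x\in X$, the measure $\mu_x$ has the same moments in $z,\bar z$ as the law of $\rho(s)x$ with $s$ uniform in $T$. These compactly supported measures are therefore equal. So every view set is an orbit of $\rho$. In particular $\rho$ preserves $X$, and hence the real space $W$.

*Step 3: orthogonality.* Decompose $x=\sum_\chi x_\chi$ into weight vectors of $\rho$, so that $x_{\bar\chi}=\overline{x_\chi}$ for real $x$. Suppose that $B(x'_\chi,y_\psi)\ne0$ for some $x',y\in X$ and some $\chi\ne\bar\psi$. The linear forms
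$$x\mapsto B(x_\chi,y_\psi),\qquad x\mapsto B(x_{\bar\psi},y_\psi)$$
are nonzero at $x'$ and at $y$ respectively. By irreducibility both are nonzero at some $x\in X$.

Then $\langle\rho(s)x,\rho(t)y\rangle$ has nonzero coefficients at both $(\chi,\psi)$ and $(\bar\psi,\psi)$. This contradicts Lemma 3. So only conjugate weights pair nontrivially, and $\rho$ preserves dot products on $X$, hence on $W$. Extend $\rho$ by the identity on $W^\perp$.

*Step 4: the general case.* Let $Y_1,\dots,Y_r$ be the irreducible components of the real Zariski closure of $X$. A torus orbit is irreducible, so each view set lies in some $Y_i$. Let $X_i$ be the union of the view sets contained in $Y_i$.

The Zariski closures $\overline{X_j}\subset Y_j$ cover $\bigcup_i Y_i$. So each $Y_i$ lies in some $\overline{X_j}$, and this forces $j=i$. Thus $X_i$ is Zariski dense in $Y_i$, and Steps 1–3 apply to it. $\square$

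**Corollary 1.** *Every exact class in $\mathbb R^d$ whose view sets are connected and of Hausdorff dimension at most one is a finite union of group classes.*

*Proof.* Each movie is uniformly distributed. By [6] it is a multiple of Hausdorff measure on an analytic variety. By [7, Theorem 6], a compact connected one-dimensional support is a closed orbit of a one-parameter group of isometries. These isometries preserve dot products on the curve, so they extend to orthogonal maps. Each view set is therefore a point or an orbit of a circle in $O(d)$. Apply Theorem 1. $\square$

**Remark.** Without irreducibility, more than one module may be needed. Choose isometric embeddings $J_1,J_2,J_3:\mathbb R^2\to\mathbb R^6$ with
$$J_1^TJ_2=J_2^TJ_3=\tfrac13 I,\qquad J_3^TJ_1=\tfrac13\operatorname{diag}(1,-1).$$
They exist because the Gram matrix is positive definite. The three unit circles form an exact class. At $x=J_1v$ we have $\langle P_2x,P_3x\rangle=(v_1^2-v_2^2)/27$, so by Lemma 2 the class is not generic.

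### 4.3 One axis of rotation, in infinite dimension

The images of [1] live in $L^2(\mathbb R^2)$, and the definition of exactness makes sense there. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Think of $I(a,\theta)$ as the normalized image of object $a$ turned by the angle $\theta$.

**Theorem 2.** *Let $\mathcal A$ be a connected analytic manifold, and let $I$ be an analytic map from $\mathcal A\times\mathbb T$ to the unit sphere of a real Hilbert space. Assume that $I(a_0,\cdot)$ is an embedding for some $a_0$. Let the movie of $a$ be the law of $I(a,\theta)$ with $\theta$ uniform. Then the class is exact if and only if*
$$I(a,\theta)=U_\theta I(a,0)$$
*for an orthogonal representation $U$ of $\mathbb T$ that does not depend on $a$.*

*Proof.* Sufficiency is the invariance lemma. For necessity, take $a,a'$ near $a_0$ and put $k(s,t)=\langle I(a,s),I(a',t)\rangle$.

When $a=a'=a_0$, we have $k<1$ off the diagonal and $k_{tt}<0<k_{st}$ on it. So for $a,a'$ near $a_0$, each row $k(s,\cdot)$ has a unique, nondegenerate maximum at a point $t=\tau(s)$. The map $\tau$ is an analytic diffeomorphism of degree one. By exactness the maximal value is a constant $c$.

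Near the graph of $\tau$, write $c-k=r^2$ with $r$ analytic and $r_t>0$. Write the level curves of $r$ in the two forms
$$t=b(s,r)=\sum_j b_j(s)r^j,\qquad s=\beta(t,r)=\sum_j\beta_j(t)r^j.$$
For small $r>0$, the set $\{k>c-r^2\}$ meets a row in an interval of length $b(s,r)-b(s,-r)$. It meets a column in an interval of length $\beta(t,-r)-\beta(t,r)$. Exactness makes these lengths independent of $s$ and $t$. Hence $b_j$ and $\beta_j$ are constant for all odd $j$.

Differentiating $b(\beta(t,r),r)=t$ at $r=0$ gives $\tau'\beta_1+b_1=0$, where $b_1>0$. So $\tau'$ is constant, and $\tau(s)=s+s_0$.

Suppose that some $b_m$ with $m\ge1$ is not constant, and take the least such $m$. It is even. We have
$$\beta=t-s_0-\sum_{j\ge1}b_j(\beta)r^j=t-s_0-b_1r+O(r^2).$$
Comparing coefficients of $r^{m+1}$ gives
$$\beta_{m+1}(t)=b_1\,b_m'(t-s_0)-b_{m+1}.$$
Since $m+1$ is odd, $b_m'$ is constant. As $b_m$ is periodic, it is constant too, which is a contradiction.

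Thus $b(s,r)-s$ depends only on $r$, and $k_s+k_t=0$ near the graph. By analyticity this holds for all $a,a',s,t$. The rule $U_\theta I(a,s)=I(a,s+\theta)$ therefore preserves dot products, and extends to the required representation. $\square$

## 5 Part III: Noncommutative transformations

***Summary of Part III.*** *Pooling cannot detect a symmetry of the view set that is inserted between two objects. We insert a different rotation for each pair. Around a triangle of objects these rotations fail to cancel, and Lemma 2 detects the failure.*

### 5.1 What distinguishes a torus

Let $O$ be an orbit of a compact connected orthogonal group, contained in the unit sphere of its span $V$. Let $G$ be the identity component of the group of *all* orthogonal maps of $V$ that preserve $O$.

**Lemma 4.** *If $O$ is not an orbit of a torus, there are a homomorphism $R:\mathbb T\to G$ and points $v,v'\in O$ such that*
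$$D(\phi)=\langle v,R_\phi v\rangle-\langle v',R_\phi v'\rangle$$
*is not identically zero.*

*Proof.* Suppose not. The union of the circle subgroups is dense in $G$, so $\langle v,gv\rangle$ is constant on $O$ for every $g\in G$. Fix $o\in O$. For $g,g',h\in G$,
$$\langle gho,g'ho\rangle=\langle ho,g^{-1}g'ho\rangle=\langle o,g^{-1}g'o\rangle=\langle go,g'o\rangle.$$
So $go\mapsto gho$ is well defined and extends to an orthogonal map $r_h$ preserving $O$.

The map $r_h$ depends continuously on $h$, so it lies in $G$. It also commutes with $G$. Since $r_ho=ho$, the center of $G$ is transitive on $O$. As $O$ is connected, the identity component of the center is transitive too, and it is a torus. $\square$

### 5.2 Exact classes that are not generic

**Theorem 3.** *Let $O$ be an orbit of a compact connected orthogonal group that is not an orbit of a torus. In some $\mathbb R^d$ there is an irreducible exact class with these properties.*

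1. *Its view sets are disjoint isometric copies of $O$, indexed by $\mathbb{CP}^1$.*
2. *It contains a circle of movies, no infinite subset of which is generic.*

*In particular, it is not a countable union of generic classes.*

*Proof.* Take $R,v,v'$ from Lemma 4. Split $V_{\mathbb C}=\bigoplus_{|m|\le N}V_m$, where $R_\phi=e^{im\phi}$ on $V_m$. For $u\in\mathbb C^2$ and $w\in V$ define
$$J_uw=\sum_m u^{\otimes(N+m)}\otimes\bar u^{\otimes(N-m)}\otimes w_m\ \in\ (\mathbb C^2)^{\otimes 2N}\otimes V_{\mathbb C}.$$
Hermitian products are conjugate linear in the first argument. With $z=\langle u,u'\rangle$,
$$\langle J_uw,J_{u'}w'\rangle=\sum_m z^{N+m}\bar z^{N-m}\langle w_m,w'_m\rangle=|z|^{2N}\langle w,R_{2\arg z}w'\rangle,\tag{1}$$
which is read as $0$ when $z=0$. These products are real. We take the real span $W$ of all $J_uw$ as the image space.

*The class.* For unit $u$, the map $J_u$ is an isometric embedding. Put $L_u=J_uO$, with the image of the invariant measure. Since
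$$J_{e^{i\phi}u}=J_uR_{2\phi},\tag{2}$$
this movie depends only on $[u]\in\mathbb{CP}^1$. Distinct points have $|z|<1$, so their view sets are disjoint. The class is irreducible because $X$ is an analytic image of $S^3\times O$.

*Exactness.* Let $w'$ be uniform on $O$. Then $R_{2\arg z}w'$ is also uniform. So the law of (1) is that of $|z|^{2N}\langle w,w'\rangle$, which is the same for all $w\in O$.

*The obstruction.* Put $u(s)=(\sqrt2,e^{is})/\sqrt3$, and write $J_s=J_{u(s)}$ and $P_s=J_sJ_s^T$. Then
$$\langle u(s),u(t)\rangle=\tfrac13\big(2+e^{i(t-s)}\big),$$
which never vanishes. Let $\psi(s)=\arg(2+e^{is})$. By (1), at $x=J_{s_0}w$ we have
$$\langle P_{s_1}x,P_{s_2}x\rangle=c\,\langle w,R_{2h}w\rangle,\qquad h=\psi(s_1-s_0)+\psi(s_2-s_1)+\psi(s_0-s_2),\tag{3}$$
where $c=c(s_0,s_1,s_2)>0$.

The function $h$ is continuous. It equals $0$ at $(0,0,0)$ and $2\arctan\frac12$ at $(0,\frac\pi2,\pi)$, so its range contains an interval. The nonzero trigonometric polynomial $D$ does not vanish on an interval.

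Consider the difference between the values of (3) at $w=v$ and $w=v'$. It equals $cD(2h)$, so it is not identically zero. By the left side of (3), it is a trigonometric polynomial in $(s_0,s_1,s_2)$. It therefore cannot vanish on $\Omega^3$ for an infinite set $\Omega\subset\mathbb T$. By Lemma 2, the movies indexed by $\Omega$ do not form a generic class.

Finally, in any countable cover of the class, some member contains infinitely many movies of this circle. $\square$

Taking $O=S^2$ shows that Corollary 1 fails in dimension two.

One might hope to restore a group by a linear change of coordinates, such as whitening. The next statement rules this out in the main examples.

**Proposition 1.** *In the class just constructed, let $g$ be any linear map of $W$ with $gL_u\subset L_u$ for all $u$. Then $gJ_u=J_uA$ for a single linear map $A$ of $V$ that commutes with $R$.*

*Consequently, suppose the weight-zero component $w_0$ vanishes for some but not all $w\in O$. Then the view sets are not the orbits of any group of linear maps.*

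*Proof.* Since $L_u$ spans $J_uV$, we have $gJ_u=J_uA_u$ for unit $u$. Setting $A_u=A_{u/|u|}$ extends this to all $u\ne0$.

Fix $w\in V$, and let $a(u)$ be a coordinate of $(A_uw)_m$. The vector $gJ_uw$ is a homogeneous polynomial of degree $2N$ in $u,\bar u$. Hence so are its coordinates
$$a(u)\,u_1^{N+m}\bar u_1^{N-m}\qquad\text{and}\qquad a(u)\,u_2^{N+m}\bar u_2^{N-m}.$$
The two monomials are coprime and have degree $2N$, so $a$ is constant. Thus $A_u=A$.

By (2), $J_uAR_{2\phi}=gJ_uR_{2\phi}=J_uR_{2\phi}A$. So $A$ commutes with $R$, and $w_0=0$ implies $(Aw)_0=0$. The maps $g$ therefore cannot act transitively on $L_u$. $\square$

### 5.3 Three axes of rotation

Model a translucent object by a signed density $f$ on $\mathbb R^3$, its contrast with the background. Its image after a rotation $Q$ is the orthographic projection
$$I_{f,Q}(q)=\int f\big(Q^T(q,\zeta)\big)\,d\zeta,\qquad q\in\mathbb R^2.$$
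Its movie is the law of $I_{f,Q}$ with $Q$ uniform in $SO(3)$.

**Corollary 2.** *There is a two-parameter family of smooth, compactly supported objects with these properties.*

- *Their images have unit norm and span a finite-dimensional subspace of $L^2(\mathbb R^2)$.*
- *Their movies are distinct and form an exact class.*
- *This class is not a countable union of generic classes.*
- *Its view sets are not the orbits of any group of linear maps.*

*Proof.* Apply the construction to $\mathbb R^3$, with $R$ the rotations about one axis and $N=1$. This gives maps $J_u:\mathbb R^3\to\mathbb R^d$ with $J_u^TJ_{u'}=|z|^2R_{2\arg z}$.

Choose smooth compactly supported radial profiles $\varphi_1,\dots,\varphi_d$ whose projections $\tilde\varphi_j$ satisfy
$$\int\tilde\varphi_j(|q|)\,\tilde\varphi_l(|q|)\,q_1^2\,dq=\tfrac12\delta_{jl}.$$
To obtain them, start from bumps on disjoint shells. Their projections have different outer radii, so they are independent, and Gram–Schmidt applies. Put
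$$f_u(p)=\sum_j\varphi_j(|p|)\,(J_up)_j.$$

Let $w$ be the $3\times2$ matrix formed by the first two columns of $Q^T$. The terms odd in $\zeta$ integrate to zero, so
$$I_{f_u,Q}(q)=\sum_j\tilde\varphi_j(|q|)\,(J_uwq)_j,\qquad \langle I_{f_u,Q},I_{f_{u'},Q'}\rangle=\tfrac12|z|^2\operatorname{tr}\big(w^TR_{2\arg z}w'\big).$$
This is (1) for the orbit $O=\{w/\sqrt2\}\subset\mathbb R^{3\times2}$. So the class is isometric to the one built from this $O$ and $R$.

The quantity $\frac12\operatorname{tr}(w^TR_\phi w)$ equals $\cos\phi$ when the line of sight is the axis of $R$. It equals $(1+\cos\phi)/2$ when the two are perpendicular. So $R$ has the property in Lemma 4, and the proof of Theorem 3 applies. The weight-zero component of $w$ vanishes exactly for views along the axis, so Proposition 1 applies too. $\square$

### 5.4 A single object

Merging the movies along the circle $u(s)$ gives one self-invariant movie. For spheres it can be written down and checked directly.

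**Theorem 4.** *Let $n\ge3$. For $s\in\mathbb T$ and $(h,w)\in S^{n-1}\subset\mathbb R^{n-2}\times\mathbb C$, put*
$$x(s,h,w)=\tfrac13\big(\sqrt5\,h,\ 2e^{is}h,\ 2w,\ 2e^{is}w,\ e^{2is}w\big)\in\mathbb R^{3n}.$$
*This embeds $S^1\times S^{n-1}$ in the unit sphere. The image $\mu$ of the uniform product measure is uniformly distributed. The Euclidean isometries preserving its support do not act transitively on it.*

*Proof.* The coordinates determine $h$, $w$ and $e^{is}$ smoothly, so $x$ is an embedding. With $z=(2+e^{i(t-s)})/3$,
$$\langle x(s,h,w),x(t,h',w')\rangle=|z|^2\langle h,h'\rangle+\operatorname{Re}(z^2\bar ww')=|z|^2\big\langle(h,w),(h',e^{2i\arg z}w')\big\rangle.$$
Under $\mu$, this is distributed as $(5+4\cos t)/9$, with $t$ uniform, times an independent coordinate of a uniform point of $S^{n-1}$. That law does not depend on $(s,h,w)$. So $\mu$ is uniformly distributed.

An isometry of the support preserves $\mu$, by the uniqueness in Lemma 1(a). The mean of $\mu$ is zero. Its covariance is diagonal, with entries $(5,2,4,4,1)/(9n)$ on the five blocks. So every such isometry is linear and preserves the first block. It therefore preserves $|h|$, which takes every value in $[0,1]$. $\square$

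## 6 Discussion

### 6.1 The main ideas

**Global symmetry and gauge symmetry.** In a group class, one frame of reference serves all objects. Formula (1) asks only that each *pair* of objects be aligned by a symmetry of the view set. Going around a triangle leaves the residual rotation in (3), and a global symmetry must commute with it. This costs nothing when the symmetries commute. For every other connected orbit it can be made an obstruction.

**Hebbian learning tells the two apart.** Part II of [1] replaces stored frames by principal components. In a generic class, the proof of Lemma 2 shows that the energy in each eigenspace of the covariance of any mixture of movies is invariant.

In Theorem 4 with $n=3$, the top principal component of the mixture has energy $5h^2/9$, which varies on every view sphere. So an invariance that is exact for stored movies can be lost when one Hebbian cell is trained on many objects of the class.

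### 6.2 What the results leave out

- All statements concern exact invariance with pooling over whole movies. We prove no stability estimate for approximate invariance.
- Corollary 2 uses signed densities without occlusion. It makes no claim about faces or other opaque objects.
- Theorem 1 gives no bound on the number of modules in terms of $d$.
- The dichotomy is about homogeneous view sets. Homogeneity is automatic for connected view sets of dimension one, and Theorem 4 shows that it is not in dimension three or more.

### 6.3 Directions for future research

For classes, the threshold is settled: one connected parameter forces groups, and two do not. For a single movie, one dimension remains. We do not know whether every compact connected uniformly distributed surface in Euclidean space is homogeneous.

## References

[1] T. Poggio, J. Mutch, F. Anselmi, L. Rosasco, J. Z. Leibo, A. Tacchetti. The computational magic of the ventral stream: sketch of a theory (and why some deep architectures work). MIT-CSAIL-TR-2012-035, 2012.

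[2] F. Anselmi, J. Z. Leibo, L. Rosasco, J. Mutch, A. Tacchetti, T. Poggio. Unsupervised learning of invariant representations in hierarchical architectures. arXiv:1311.4158.

[3] F. Anselmi, L. Rosasco, T. Poggio. On invariance and selectivity in representation learning. arXiv:1503.05938.

[4] J. Z. Leibo, Q. Liao, F. Anselmi, T. Poggio. The invariance hypothesis implies domain-specific regions in visual cortex. *PLoS Comput. Biol.* 11(10):e1004390, 2015.

[5] J. P. R. Christensen. On some measures analogous to Haar measure. *Math. Scand.* 26, 1970.

[6] B. Kirchheim, D. Preiss. Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90, 2002.

[7] P. Laurain, M. Petrache. Classification of uniformly distributed measures of dimension 1 in general codimension. arXiv:1905.09601.

[8] O. Kowalski, D. Preiss. Besicovitch-type properties of measures and submanifolds. *J. Reine Angew. Math.* 379, 1987.

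[9] A. D. Nimer. Conical 3-uniform measures: a family of new examples and characterizations. arXiv:1608.02604.

[10] T. Pham, T. D. Tran, C.-Y. Shen. When does an $n$-point set look like a regular $n$-gon? arXiv:2612.00068.

[11] D. Gromoll, K. Grove. The low-dimensional metric foliations of Euclidean spheres. *J. Differential Geom.* 28, 1988.

[12] M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. *Geom. Funct. Anal.* 24, 2014.

[13] A. Lytchak, M. Radeschi. Algebraic nature of singular Riemannian foliations in spheres. *J. Reine Angew. Math.* 744, 2018.

[14] R. Mendes, M. Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. *Transform. Groups* 25, 2020.

[15] R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries, and the Inverse Invariant Theory Problem. arXiv:1908.05796.

[16] J. J. Duistermaat, W. van der Kallen. Constant terms in powers of a Laurent polynomial. *Indag. Math.* 9, 1998.

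[17] Y.-C. Wong. Isoclinic $n$-planes in Euclidean $2n$-space, Clifford parallels in elliptic $(2n-1)$-space, and the Hurwitz matrix equations. *Mem. Amer. Math. Soc.* 41, 1961.

[18] J. Rosenblatt, P. Seymour. The structure of homometric sets. *SIAM J. Algebraic Discrete Methods* 3, 1982.

[19] V. Bargmann. Note on Wigner's theorem on symmetry operations. *J. Math. Phys.* 5, 1964.
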